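# When Lateral Inhibited PCA Networks Crystallize into Hexagonal Eigenvector Mosaics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brause (1996) proposed a sheet of linear Hebbian neurons with local lateral inhibition as a sensor encoder. He predicted that its states of lowest energy are interlaced hexagonal lattices, one for each principal component. We prove this under explicit conditions on the input eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, minimizing over all weights and all periodic planar layouts of a given density.

For inhibition within a fixed radius and $k$ neurons per hexagonal cell, the prediction holds if $\lambda_k\ge\frac32\lambda_{k+1}$ and the inhibition strength exceeds $2/(3\lambda_k)$. In this case we determine all periodic ground states. Without a sufficient eigenvalue gap the prediction can fail.

For Gaussian inhibition, and integrable mixtures of Gaussians, we give an explicit criterion under which each selected eigenvector forms a hexagonal lattice of its own density. The criterion is asymptotically necessary for weak inhibition. There, such mosaics are optimal at every neuron density if distinct eigenvalues always differ by a factor greater than 2, and they fail at some density if two differ by a factor less than 2. The proofs use the sharp planar Fourier certificates constructed in 2026.

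**Keywords** Principal component analysis, Lateral inhibition, Eigenvector jets, Crystallization, Hexagonal lattice, Cell types.

## 1. INTRODUCTION

A sensor sheet must report several features at every place, using few neurons and mostly short connections. The retina does this with discrete cell types, each spread over the sheet in a regular mosaic. It is natural to ask whether a single learning objective, which prescribes neither the types nor the geometry, can force both.

### 1.1 Eigenvector Jets

A normalized Hebbian neuron learns the first principal component of its input (Oja, 1982), and lateral inhibition drives further neurons to further components (Rubner & Tavan, 1989; Leen, 1991). Brause (1996) limited the inhibition of a symmetric network to a radius $R$. In his simulations every neighbourhood acquired a set of leading eigenvectors, which he called an *eigenvector jet*. He asked for the structures of lowest energy, and argued that each eigenvector should occupy a hexagonal lattice of spacing $R$. On a triangular array of unit spacing this gives $R^2$ components.

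His argument assumes that all weights are eigenvectors, which turns the problem into circle packing. This assumption is the main difficulty. Two neurons can be uncorrelated while both carry part of the same eigenvector, and we shall see that such sharing can beat every assignment of eigenvectors.

### 1.2 Earlier Work

Later analyses of Hebbian/anti-Hebbian PCA, such as Pehlevan and Chklovskii (2015) and Lipshutz and Lipshutz (2026), treat completely connected networks, which have no spatial structure. Efficient coding models produce cell types and mosaics by numerical optimization and by analysis within regular arrays (Ocko et al., 2018; Jun et al., 2022). We know of no earlier proof that types and lattices emerge together as the global optimum of such an objective.

For identical particles, Cohn and Elkies (2003) and Cohn and Kumar (2007) bounded packing densities and energies by auxiliary functions. Sharp planar functions were constructed by OpenAI (2026a,b), and Faulhuber and Petersen (2026) deduced uniqueness among periodic configurations. We use these results as tools.

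Applying such a bound to matrices in place of points is also a known idea. Roberson (2016) bounded packings of projectors on a graph by Schrijver's theta number, and Ciardo et al. (2026) studied its equality case. Those results concern exact orthogonality, with all directions of equal value. In the network, correlations are only penalized, and directions have unequal variances. Moreover, weights are normalized in one inner product and decorrelated in another.

### 1.3 Outline

Section 3 proves Brause's prediction under a gap condition and sufficient inhibition (Theorem 1), and shows that some gap is needed (Theorem 2). Section 4 treats smoothly decaying inhibition, where different components choose different spacings. It gives a sufficient criterion (Theorem 3) and a converse for weak inhibition (Theorem 4). All results concern the objective function. We do not claim that learning from a random start finds a ground state.

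## 2. THE PLANAR MODEL

### 2.1 The Objective Function

Let the input have covariance $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and put $\lambda_{n+1}=0$. Neuron $i$ has a position $p_i\in\mathbb R^2$ and a unit weight vector $w_i\in\mathbb R^n$. Positions may coincide. The output variances and correlations are
$$t_i=w_i^TCw_i,\qquad r_{ij}=w_i^TCw_j .$$

We consider networks which are periodic under an arbitrary lattice $\Gamma$, with finitely many neurons per period. The symbol $\overline\sum_i$ denotes the sum over one period divided by its area, while $\sum_j$ runs over the whole plane. The density is $\rho=\overline\sum_i1$. Brause's objective, his eqn (2.6), gives the energy per unit area
$$\mathcal E=\frac\beta4\,\overline{\sum_i}\sum_{j\ne i}h(p_i-p_j)\,r_{ij}^2-\frac12\,\overline{\sum_i}\,t_i. \tag{2.1}$$
Here $\beta>0$ is the inhibition strength. The profile $h\ge0$ is radial, nonincreasing and integrable, with $h(0)=1$.

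Let $\mathcal E_{\min}(\rho)$ be the infimum of (2.1) over all periods, positions and weights at density $\rho$. A network attaining it is a *ground state*.

As in Brause's simulations, all neurons here receive the same input. The model also covers local inputs $x(p)$ with separable statistics $\langle x(p)x(p')^T\rangle=c(p-p')C$. Uniform inhibition then gives (2.1) with $h=c^2$.

### 2.2 Mosaics and Crystallization

A *hexagonal lattice* is any translated, rotated and scaled copy of $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$. A *mosaic* with densities $\rho_1,\dots,\rho_n$ consists of an orthonormal eigenbasis $e_a$ of $C$ and hexagonal lattices $H_a$ of density $\rho_a$, with one neuron of weight $\pm e_a$ at each point of $H_a$. If $\rho_a=0$, then $H_a$ is empty.

Let $L(\varrho)$ be the sum of $h$ over the nonzero points of a hexagonal lattice of density $\varrho$ through the origin, and put $L(0)=0$. A mosaic has energy per area
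$$\sum_a\rho_a\Big(\frac\beta4\lambda_a^2L(\rho_a)-\frac12\lambda_a\Big). \tag{2.2}$$

A mosaic need not be periodic, but its energy still bounds $\mathcal E_{\min}$ from above. Cut out a square of side $\ell$ with $\rho\ell^2$ an integer, add or delete $o(\ell^2)$ well-spread neurons to correct the density, and repeat the square periodically. Since $h$ is monotone and integrable, the error is $o(\ell^2)$. This works for any choice of weights on these positions.

We call a periodic network *$\varepsilon$-crystalline* if, after discarding at most a fraction $\varepsilon$ of its neurons, the rest splits into classes $X_a$, one for each $\rho_a>0$, such that:

- the density of $X_a$ is within $\varepsilon$ of $\rho_a$;
- every weight in $X_a$ is within $\varepsilon$ of $\pm e_a$;
- around all but a fraction $\varepsilon$ of its points, $X_a$ matches a hexagonal lattice of density $\rho_a$. That is, within distance $1/\varepsilon$, each point of either set has exactly one point of the other within distance $\varepsilon$.

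The model *crystallizes* if for every sufficiently small $\varepsilon>0$ there is $\delta>0$ such that every periodic network of density $\rho$ with $\mathcal E\le\mathcal E_{\min}+\delta$ is $\varepsilon$-crystalline. The number $\delta$ must not depend on the period.

### 2.3 The Tools

We write $\hat f(\xi)=\int f(p)e^{-2\pi i\xi\cdot p}dp$ and use four known facts. The first two are from preprints with computer-assisted proofs, and are stated after rescaling.

**(F1)** (OpenAI, 2026a, main theorem.) For $R>0$ and $\sigma=2/(\sqrt3R^2)$ there is a real radial Schwartz function $f$ with $f(0)=1$, $\hat f(0)=1/\sigma$, $\hat f\ge0$, and $f(p)\le0$ for $|p|\ge R$.

**(F2)** (OpenAI, 2026b; Faulhuber & Petersen, 2026, Proposition 4.1 and Lemma 4.2.) Let $g(p)=e^{-\pi s|p|^2}$ with $s>0$, and let $H\ni0$ be a hexagonal lattice of spacing $d$. There is a real radial Schwartz function $f\le g$ with $\hat f\ge0$, such that $f=g$ on $H\setminus\{0\}$, $\hat f=0$ at the nonzero points of the dual lattice, and $f(p)<g(p)$ for $0<|p|<d$.

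**(F3)** (Fejes Tóth, 1953.) In a planar set with mutual distances at least $d$, every Voronoi cell has area at least $\sqrt3d^2/2$. Equality holds only for the regular hexagon circumscribed about the disc of radius $d/2$ around the point.

**(F4)** (Gorbachev, 2001; Kolountzakis & Révész, 2003.) A continuous positive definite function $F$ on the plane, supported in $|p|\le r$, satisfies $\int F\le\frac\pi4r^2F(0)$.

For matrices let $\langle A,B\rangle=\operatorname{tr}A^TB$, with norm $\|\cdot\|$. Attach real matrices $B_i$ periodically to the neurons. If $f$ is a Schwartz function with $\hat f\ge0$, Poisson summation gives
$$\overline{\sum_i}\sum_jf(p_i-p_j)\langle B_i,B_j\rangle=\sum_{\xi\in\Gamma^*}\hat f(\xi)\Big\|\overline{\sum_j}e^{2\pi i\xi\cdot p_j}B_j\Big\|^2\ge\hat f(0)\Big\|\overline{\sum_i}B_i\Big\|^2. \tag{2.3}$$

## 3. INHIBITION WITHIN A FIXED RADIUS

In this section $h(p)=1$ for $|p|<R$ and $h(p)=0$ otherwise, as in Section 4.4 of Brause (1996). A hexagonal lattice of spacing $R$ has density $\sigma=2/(\sqrt3R^2)$.

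**Theorem 1.** *Let $1\le k\le n$ and $\rho=k\sigma$. Assume*
$$\lambda_k\ge\tfrac32\lambda_{k+1},\qquad\beta>\frac2{3\lambda_k}. \tag{3.1}$$

*(a) $\mathcal E_{\min}=-\frac\sigma2(\lambda_1+\dots+\lambda_k)$. This is the energy of the mosaics with $\rho_1=\dots=\rho_k=\sigma$.*

*(b) A periodic network is a ground state if and only if it is such a mosaic, up to replacing the weights of neurons at a common position by another orthonormal eigenbasis of their span.*

*(c) If $\lambda_1,\dots,\lambda_k$ are distinct, the model crystallizes.*

The constants in (3.1) do not depend on $R$, $k$ or $n$. Only one gap is required, and none if $k=n$. Brause's own choice $\beta>2/\lambda_k$, his eqn (2.26), satisfies the second condition.

### 3.1 The Energy Inequality

We prove (a) here, (b) in Appendix B, and (c) in Appendix F. Put
$$\mu=\tfrac34\lambda_k,\qquad\varphi(t)=\sqrt{(t-\mu)_+},\qquad D=\varphi(C).$$
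Since $\lambda_{k+1}<\mu<\lambda_k$, we have $\|D\|^2=\sum_{a\le k}(\lambda_a-\mu)$. To each neuron we attach
$$u_i=C^{1/2}w_i/\sqrt{t_i},\qquad c_i=\varphi(t_i),\qquad B_i=c_iu_iu_i^T,$$
and we write $S=\overline\sum_iB_i$. The $u_i$ are unit vectors.

This choice has two useful properties. First, $\varphi(t)/t\le1/(2\sqrt\mu)$ gives
$$0\le\langle B_i,B_j\rangle=\frac{c_ic_j}{t_it_j}\,r_{ij}^2\le\frac{r_{ij}^2}{3\lambda_k}. \tag{3.2}$$
Second, Appendix A shows that the gap condition implies $u_i^TDu_i\ge c_i$. Hence the continuous function
$$\psi(w_i)=2c_i\,u_i^TDu_i-c_i^2+\mu-t_i=2c_i(u_i^TDu_i-c_i)+(\mu-t_i)_+ \tag{3.3}$$
is nonnegative. By the same appendix, it vanishes only if $t_i=\mu$ or $w_i$ is an eigenvector with eigenvalue at least $\lambda_k$.

Take $f$ from (F1), and note that $|f|\le f(0)=1$. Define the nonnegative sums
$$K=\overline{\sum_i}\sum_{j\ne i,\ |p_i-p_j|<R}r_{ij}^2,\qquad Z=-\overline{\sum_i}\sum_{|p_i-p_j|\ge R}f(p_i-p_j)\langle B_i,B_j\rangle .$$
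By (2.3) and (3.2),
$$\frac{\|S\|^2}\sigma\le\overline{\sum_i}c_i^2+\frac K{3\lambda_k}-Z.$$
The left side equals $\|S-\sigma D\|^2/\sigma+2\,\overline\sum_ic_iu_i^TDu_i-\sigma\|D\|^2$. Substituting (3.3), and using $\rho=k\sigma$ and $2\mathcal E=\frac\beta2K-\overline\sum_it_i$, we obtain
$$2\mathcal E+\sigma\sum_{a\le k}\lambda_a\ \ge\ \Big(\frac\beta2-\frac1{3\lambda_k}\Big)K+Z+\frac{\|S-\sigma D\|^2}\sigma+\overline{\sum_i}\psi(w_i). \tag{3.4}$$
All four terms on the right are nonnegative. The mosaics make the left side zero, by (2.2) and $L(\sigma)=0$. This proves (a).

### 3.2 The Ground States of a Fixed Array

On a chip the positions are fixed and only the weights learn. Brause's array $\Lambda$ has density $R^2\sigma$, so Theorem 1 applies with $k=R^2$.

**Corollary 1.** *Place one neuron at each point of $\Lambda$. Let $R$ be a positive integer, and fix a period lattice contained in $R\Lambda$. Assume $k=R^2\le n$, (3.1), and $\lambda_1>\dots>\lambda_k$. Then in every ground state each of $e_1,\dots,e_k$ occupies one hexagonal lattice of spacing $R$. If $R$ has no prime factor congruent to 1 modulo 3, there are exactly $k!$ ground states up to the signs of the weights.*

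**Proof:** Assigning $e_1,\dots,e_k$ to the $k$ cosets of $R\Lambda$ attains $\mathcal E_{\min}$, so Theorem 1(b) applies. A hexagonal lattice of spacing $R$ inside the Eisenstein integers $\Lambda$ is a coset of $z\Lambda$ with $z\bar z=R^2$. Under the condition on $R$, every Eisenstein prime dividing $R$ is associated to its conjugate. Hence $z\Lambda=R\Lambda$. Q.E.D.

### 3.3 The Need for a Gap

**Theorem 2.** *Let $R\ge24$ be an integer, so that $T=\frac\pi{2\sqrt3}(R+2/\sqrt3)^2<R^2$. Let*
$$1<\lambda<\frac{R^2-1}{T-1},\qquad C=\operatorname{diag}(\lambda,1,\dots,1),\qquad\beta\ge\tfrac14 .$$
*If $n$ is sufficiently large, some periodic network on $\Lambda$ has energy strictly below the infimum over all periodic networks of the same density whose weights are eigenvectors. This remains true if the eigenvalues equal to 1 are lowered slightly and made distinct.*

The proof is in Appendix C. In the better network every neuron carries the same small share of $e_1$, and the remaining coordinates cancel the resulting correlations. As $R\to\infty$ the upper limit for $\lambda$ tends to $2\sqrt3/\pi\approx1.10$, the reciprocal of the circle packing density.

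## 4. SMOOTHLY DECAYING INHIBITION

Now let
$$h(p)=\int e^{-\pi s|p|^2}d\nu(s), \tag{4.1}$$
where $\nu$ is a probability measure on $(0,\infty)$ with $\int s^{-1}d\nu<\infty$. This includes the Gaussians. It also includes $e^{-a|p|}$, the form of Brause's model of picture correlations.

### 4.1 The Proportions of the Components

Define
$$q(\varrho)=1+L(\varrho)-\varrho L'(\varrho).$$
By Appendix D, $L$ is convex and continuously differentiable, with $L(0)=L'(0)=0$ and $L'>0$ on $(0,\infty)$. Also $0<q\le1=q(0)$, and $q(\varrho)\to0$ as $\varrho\to\infty$.

Thus $L+\varrho L'$ increases strictly from 0 to $\infty$. For each $\rho>0$ there are therefore a unique real level $\mu<\lambda_1$ and unique densities $\rho_a\ge0$ with
$$\frac\beta2\lambda_a^2\big(L(\rho_a)+\rho_aL'(\rho_a)\big)=(\lambda_a-\mu)_+,\qquad\sum_a\rho_a=\rho. \tag{4.2}$$
As $\rho$ grows from 0 to $\infty$, the level falls continuously from $\lambda_1$ to $-\infty$. We call component $a$ *active* if $\lambda_a>\mu$.

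Let $\mathcal E_*$ be the mosaic energy (2.2) at these densities. By (4.2),
$$2\mathcal E_*+\mu\rho=-\frac\beta2\sum_a\lambda_a^2\rho_a^2L'(\rho_a). \tag{4.3}$$

### 4.2 The Crystallization Criterion

For $\lambda_a\ne\lambda_b$ put
$$\Delta_{ab}=(\lambda_a-\lambda_b)^2-\eta_a-\eta_b,\qquad\eta_a=\lambda_a^2\,q(\rho_a)-\frac2\beta(\mu-\lambda_a)_+. \tag{4.4}$$

**Theorem 3.** *Let $h$ have the form (4.1), and let $C$, $\beta$ and $\rho$ be arbitrary.*

*(a) Every periodic network of density $\rho$ whose weights are eigenvectors has $\mathcal E\ge\mathcal E_*$.*

*(b) If $\Delta_{ab}\ge0$ whenever $\lambda_a\ne\lambda_b$, then $\mathcal E_{\min}=\mathcal E_*$.*

*(c) If these inequalities are strict and the active eigenvalues are simple, then every periodic ground state is a mosaic with the densities (4.2), and the model crystallizes.*

For $h=e^{-\pi|p|^2}$, eqn (D.2) gives $q(2)\approx0.06$ and $q(3)\approx0.004$. So the gaps required between active components are small already at moderate densities.

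**Proof:** Index the distinct eigenvalues by $\alpha$, with spectral projectors $P_\alpha$. Equal eigenvalues have equal densities in (4.2), which we denote by $\rho_\alpha$. Put $w_{i\alpha}=P_\alpha w_i$ and $m_{i\alpha}=|w_{i\alpha}|^2$, so that $\sum_\alpha m_{i\alpha}=1$. The squared correlation splits as
$$r_{ij}^2=\sum_{\alpha,\gamma}\lambda_\alpha\lambda_\gamma\langle w_{i\alpha}w_{i\gamma}^T,\,w_{j\alpha}w_{j\gamma}^T\rangle .$$
We bound each term with its own auxiliary function.

For $\alpha\ne\gamma$ the terms have no fixed sign, so we use $h$ itself. Applying (2.3) to each Gaussian in (4.1) and removing $j=i$ gives
$$\overline{\sum_i}\sum_{j\ne i}h(p_i-p_j)\langle w_{i\alpha}w_{i\gamma}^T,\,w_{j\alpha}w_{j\gamma}^T\rangle\ge-\overline{\sum_i}m_{i\alpha}m_{i\gamma}. \tag{4.5}$$

For $\alpha=\gamma$ the terms are nonnegative, and we use inequality (D.1) at density $\rho_\alpha$. With $S_\alpha=\overline\sum_iw_{i\alpha}w_{i\alpha}^T$, it bounds the corresponding sum below by
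$$L'(\rho_\alpha)\|S_\alpha\|^2-(1-q(\rho_\alpha))\overline{\sum_i}m_{i\alpha}^2+\kappa_\alpha Q_\alpha . \tag{4.6}$$
Here, for active $\alpha$ and any fixed radius $r_\alpha$ below the lattice spacing at density $\rho_\alpha$, we have $\kappa_\alpha>0$ and
$$Q_\alpha=\overline{\sum_i}\sum_{j\ne i,\ |p_i-p_j|\le r_\alpha}(w_{i\alpha}\cdot w_{j\alpha})^2.$$
For inactive $\alpha$ we set $\kappa_\alpha Q_\alpha=0$, and (4.6) is the trivial bound 0.

Insert (4.5) and (4.6) into $2\mathcal E+\mu\rho$, and substitute
$$\|S_\alpha\|^2=\|S_\alpha-\rho_\alpha P_\alpha\|^2+2\rho_\alpha\overline{\sum_i}m_{i\alpha}-\rho_\alpha^2\operatorname{tr}P_\alpha,\qquad m_{i\alpha}^2=m_{i\alpha}-\sum_{\gamma\ne\alpha}m_{i\alpha}m_{i\gamma}.$$
The constant terms add up to (4.3). By (4.2), the coefficient of $m_{i\alpha}$ is
$$\mu-\lambda_\alpha+\frac\beta2\lambda_\alpha^2\big(L(\rho_\alpha)+\rho_\alpha L'(\rho_\alpha)\big)=(\mu-\lambda_\alpha)_+ .$$
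For $\alpha<\gamma$, the coefficient of $m_{i\alpha}m_{i\gamma}$ is
$$\frac\beta2\big[(1-q(\rho_\alpha))\lambda_\alpha^2+(1-q(\rho_\gamma))\lambda_\gamma^2-2\lambda_\alpha\lambda_\gamma\big].$$
Finally use $m_{i\alpha}\ge\sum_{\gamma\ne\alpha}m_{i\alpha}m_{i\gamma}$ in the linear terms. The result is
$$\frac4\beta(\mathcal E-\mathcal E_*)\ge\overline{\sum_i}\sum_{\alpha<\gamma}\Delta_{\alpha\gamma}m_{i\alpha}m_{i\gamma}+\sum_\alpha\lambda_\alpha^2\Big(L'(\rho_\alpha)\|S_\alpha-\rho_\alpha P_\alpha\|^2+\kappa_\alpha Q_\alpha\Big). \tag{4.7}$$
The second sum is nonnegative. The first vanishes for eigenvector weights and is nonnegative under the hypothesis of (b). Together with Section 2.2, this proves (a) and (b). Part (c) is deduced from (4.7) in Appendix F. Q.E.D.

### 4.3 Sharpness for Weak Inhibition

Suppose that $\lambda_a>\lambda_b$ and $\Delta_{ab}\le0$. Then (4.4) and $q\le1$ give $\mu\le\lambda_b+\beta\lambda_1^2$. By (4.2), for fixed $C$ and $h$,
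$$\rho_a\to\infty\ \text{ and }\ q(\rho_a)\to0\quad\text{as }\beta\to0,\ \text{uniformly over all }\rho\text{ with }\Delta_{ab}\le0. \tag{4.8}$$
A dense lattice can cancel the correlations created by a neuron of mixed weight at little cost. Appendix E uses this to prove the following converse.

**Theorem 4.** *Fix $C$, a profile (4.1), and $\varepsilon>0$. There is $\beta_0>0$ such that the following holds for all $\beta<\beta_0$ and all $\rho$. If some $\Delta_{ab}\le-\varepsilon$, then every mosaic with the densities (4.2) can be improved by an arbitrarily small change of finitely many weights, and $\mathcal E_{\min}<\mathcal E_*$. In particular, no ground state consists only of eigenvectors.*

**Corollary 2.** *Fix $C$ and a profile (4.1).*

*(a) There is a constant $M$ such that all $\Delta_{ab}>0$ whenever $\mu$ has distance at least $M\beta$ from every eigenvalue. For each $\beta$ this includes all sufficiently large densities.*

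*(b) If $\lambda_a>2\lambda_b$ whenever $\lambda_a>\lambda_b$, then for all sufficiently small $\beta$ all $\Delta_{ab}$ are positive, and $\mathcal E_{\min}=\mathcal E_*$, at every density.*

*(c) If $\lambda_b<\lambda_a<2\lambda_b$ for some pair, then for all sufficiently small $\beta$ there is a density with $\mathcal E_{\min}<\mathcal E_*$.*

**Proof:** (a) If $\lambda_a\ge\mu+M\beta$, then $L(\rho_a)+\rho_aL'(\rho_a)\ge2M/\lambda_1^2$, so $\eta_a$ is arbitrarily small for large $M$. If $\lambda_a\le\mu-M\beta$, then $\eta_a\le\lambda_1^2-2M$, which is negative for large $M$.

(b) We always have $\Delta_{ab}\ge\lambda_a[(1-q(\rho_a))\lambda_a-2\lambda_b]$. For small $\beta$, this and (4.8) exclude $\Delta_{ab}\le0$.

(c) Choose the density at which $\mu=\lambda_b$. Then $\Delta_{ab}\le\lambda_a(\lambda_a-2\lambda_b)<0$, and Theorem 4 applies. Q.E.D.

## 5. CONCLUSION

Under the stated conditions, rewarding variance and penalizing nearby correlation determines the number of cell types, their weights, their proportions and their hexagonal arrangement. For a fixed radius, Brause's eigenvector jets are the ground states under condition (3.1), but not for every spectrum. For weak smooth inhibition, mosaics can fail only when the level $\mu$ is within $O(\beta)$ of an eigenvalue, that is, where a new component enters. Whether they do fail there is decided by the eigenvalue ratio 2.

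We have not determined the best constant in place of $3/2$, the behaviour at ratio exactly 2, or the ground states when mosaics fail. It also remains open how close learning from a random start comes to the minimum.

## 6. REFERENCES

R. Brause (1996). Sensor encoding using lateral inhibited, self-organized cellular neural networks; *Neural Networks*, Vol. 9, pp. 99-120

L. Ciardo, I. Hebbeker, G. Joubert, J. Kreiß, A. Mottet (2026). Schrijver-Delsarte rigidity in association schemes and undecidability of quantum graph homomorphism; arXiv:2609.20678

H. Cohn, N. Elkies (2003). New upper bounds on sphere packings I; *Ann. of Math.*, Vol. 157, pp. 689-714

H. Cohn, A. Kumar (2007). Universally optimal distribution of points on spheres; *J. Amer. Math. Soc.*, Vol. 20, pp. 99-148

M. Faulhuber, P. Petersen (2026). Uniqueness of the hexagonal lattice's universal optimality; arXiv:2611.06278

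L. Fejes Tóth (1953). **Lagerungen in der Ebene, auf der Kugel und im Raum**; Springer

D. Gorbachev (2001). Extremum problem for periodic functions supported in a ball; *Math. Notes*, Vol. 69, pp. 313-319

N. Y. Jun, G. Field, J. Pearson (2022). Efficient coding, channel capacity, and the emergence of retinal mosaics; *Proc. NeurIPS*

M. Kolountzakis, Sz. Révész (2003). On a problem of Turán about positive definite functions; *Proc. Amer. Math. Soc.*, Vol. 131, pp. 3423-3430

T. Leen (1991). Dynamics of learning in linear feature-discovery networks; *Network*, Vol. 2, pp. 85-105

D. Lipshutz, R. Lipshutz (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning; arXiv:2601.13170

L. Lovász (1979). On the Shannon capacity of a graph; *IEEE Trans. Inf. Theory*, Vol. 25, pp. 1-7

S. Ocko, J. Lindsey, S. Ganguli, S. Deny (2018). The emergence of multiple retinal cell types through efficient coding of natural movies; *Proc. NeurIPS*

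E. Oja (1982). A simplified neuron model as a principal component analyzer; *J. Math. Biol.*, Vol. 15, pp. 267-273

OpenAI (2026a). A sharp Fourier certificate for planar circle packing; preprint, github.com/openai/math

OpenAI (2026b). Universal optimality of the triangular lattice; preprint, github.com/openai/math

C. Pehlevan, D. Chklovskii (2015). Optimization theory of Hebbian/anti-Hebbian networks for PCA and whitening; arXiv:1511.09468

D. Roberson (2016). Conic formulations of graph homomorphisms; *J. Algebraic Combin.*, Vol. 43; arXiv:1411.6723

J. Rubner, P. Tavan (1989). A self-organizing network for principal-component analysis; *Europhys. Lett.*, Vol. 10, pp. 693-698

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $C,\ \lambda_a,\ e_a$ | input covariance, eigenvalues, eigenvectors |
| $p_i,\ w_i$ | position and weight of neuron $i$ |
| $t_i,\ r_{ij}$ | output variance and correlation |
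| $\beta,\ h,\ R$ | strength, profile and radius of inhibition |
| $\overline\sum,\ \mathcal E$ | sum per unit area, energy per unit area |
| $\rho,\ \rho_a,\ \sigma$ | density of the network, of component $a$, of a lattice of spacing $R$ |
| $\mu$ | level separating used from unused eigenvalues |
| $L,\ q$ | lattice sum of $h$, and $1+L-\varrho L'$ |

## APPENDIX A: THE INEQUALITY FOR ONE NEURON

**Lemma:** *Let $\lambda_k\ge\frac32\lambda_{k+1}$ and $|w|=1$. With $t=w^TCw$ and $u=C^{1/2}w/\sqrt t$, we have $u^T\varphi(C)u\ge\varphi(t)$. If $t>\mu$, equality holds only if $w$ is an eigenvector with eigenvalue at least $\lambda_k$.*

**Proof:** Put $s_a=\lambda_k/\lambda_a$ and $\bar s=\lambda_k/t$. Since $u^TC^{-1}u=1/t$, the coordinates of $u$ in an eigenbasis satisfy $\bar s=\sum_au_a^2s_a$. By the gap condition, no $s_a$ lies in $(1,\frac32)$. With $g(s)=\sqrt{(1/s-3/4)_+}$, the claim is $\sum_au_a^2g(s_a)\ge g(\bar s)$.

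For $0<s<\frac43$ we compute
$$g''(s)=\frac{3(1-s)}{4s^4g(s)^3},\qquad g(1)=\tfrac12,\qquad g'(1)=-1 .$$
Define $F=g$ on $(0,1]$ and $F(s)=(\frac32-s)_+$ for $s\ge1$. Then $F$ is convex, and strictly convex on $(0,1]$. It equals $g$ outside $(1,\frac32)$ and exceeds $g$ inside. Jensen's inequality gives
$$\sum_au_a^2g(s_a)=\sum_au_a^2F(s_a)\ge F(\bar s)\ge g(\bar s).$$

If $t>\mu$, then $\bar s<\frac43$, so equality requires $\bar s\le1$. It also requires $F$ to be affine on the interval spanned by the $s_a$ with $u_a\ne0$. If this interval were not a point, it would contain $\bar s$ in its interior, contradicting strict convexity. So $u$, and hence $w$, is an eigenvector with eigenvalue $t\ge\lambda_k$. Q.E.D.

## APPENDIX B: THE GROUND STATES FOR A FIXED RADIUS

**Proof of Theorem 1(b):** The networks described have $K=0$ and the total variance of a mosaic, so they are ground states. Conversely, in a ground state all four terms on the right of (3.4) vanish.

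*Step 1: All weights are eigenvectors.* Each neuron with $c_i>0$ is an eigenvector with eigenvalue at least $\lambda_k$. Taking the trace of $S=\sigma D$ on such an eigenspace shows that its neurons have density $\sigma$ times its dimension. These densities add up to $k\sigma$, so there are no other neurons. Thus $u_i=w_i$, $c_i>0$, and $\|S\|^2/\sigma=\overline\sum_ic_i^2$.

*Step 2: The overlap at distance $R$.* We differentiate with respect to a dilation, as is done for a single lattice in OpenAI (2026a). By (2.3),
$$G(\tau)=\overline{\sum_i}\sum_jf(\tau(p_i-p_j))\langle B_i,B_j\rangle-\frac{\|S\|^2}{\sigma\tau^2}\ge0\qquad(\tau>0).$$
Since $K=Z=0$, we have $G(1)=0$, and hence $G'(1)=0$.

If $j\ne i$ and $\langle B_i,B_j\rangle\ne0$, then $c_i=c_j$, $|p_i-p_j|\ge R$ and $f(p_i-p_j)=0$. At a zero beyond $R$ the radial derivative $f'$ vanishes too, because $f\le0$ there. Therefore
$$Rf'(R)\,\overline{\sum_i}c_i^2N_i+2\,\overline{\sum_i}c_i^2=0,\qquad N_i=\sum_{|p_j-p_i|=R}(w_i\cdot w_j)^2 .$$
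The case $n=k=1$ of a single hexagonal lattice gives $6Rf'(R)+2=0$. So $\overline\sum_ic_i^2(N_i-6)=0$.

*Step 3: Arcs.* For $p\in\mathbb R^2$ put $\Pi_p=\sum_{p_j=p}w_jw_j^T$. Because $K=0$, this is an orthogonal projector, and $\Pi_p\Pi_{p'}=0$ for $0<|p-p'|<R$.

Let $A$ be a half-open arc of $60^\circ$ on the circle of radius $R$ about $p_i$. Its points are less than $R$ apart, so $\Pi_A=\sum_{p'\in A}\Pi_{p'}$ is an orthogonal projector. The six rotations of $A$ partition the circle, which gives $N_i\le6$. By Step 2, equality holds for every $i$. Thus $\Pi_Aw_i=w_i$, and so
$$\Pi_A\Pi_p=\Pi_p\quad\text{for every }p\text{ and every such arc }A\text{ about }p. \tag{B.1}$$

*Step 4: Lattices.* Let $p,p',p''$ be an equilateral triangle of side $R$. Subtracting (B.1) for the arcs $[p',p'')$ and $(p',p'']$ gives $\Pi_{p'}\Pi_p=\Pi_{p''}\Pi_p$. Permuting the vertices and transposing shows that all six products of projectors at two different vertices coincide. In particular, these projectors commute.

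Hence, on any hexagonal lattice $H$ of spacing $R$, the product along an edge is one and the same orthogonal projector $P_H$. It commutes with $C$, and $P_H\le\Pi_p$ for $p\in H$. Each such lattice through $p$ meets the arc $A$ exactly once, so (B.1) reads
$$\Pi_p=\sum_{H\ni p}P_H. \tag{B.2}$$

If $H\ne H'$, choose $p\in H\setminus H'$. Some $p'\in H'$ has $0<|p-p'|\le R/\sqrt3$, so $P_HP_{H'}=0$. Counting densities in (B.2) gives $\sum_H\operatorname{rank}P_H=k$. Choosing an orthonormal eigenbasis in the range of each $P_H$ produces the mosaic. Q.E.D.

## APPENDIX C: A NETWORK WHICH BEATS ALL EIGENVECTORS

**Proof of Theorem 2:** Consider first a network of eigenvectors. Let $\rho_1$ be the density of neurons with weight $\pm e_1$, and let $N$ be the density of unordered pairs of them at distance less than $R$. Deleting one neuron from each pair and using (F3) gives $\rho_1-N\le\sigma$. Since $\beta\lambda^2\ge\lambda-1$,
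$$2\mathcal E\ge\beta\lambda^2N-\rho-(\lambda-1)\rho_1\ge-\rho-(\lambda-1)\sigma. \tag{C.1}$$

The competitor is a periodic version of the umbrella of Lovász (1979). Choose $\theta$ with $\lambda/(R^2-1)<\theta<1/(T-1)$. Let $J$ contain one point from each pair $\pm p\in\Lambda$ with $0<|p|<R$, and put $v(\xi)=(\cos2\pi\xi\cdot p)_{p\in J}$.

We claim that $(-\theta,\dots,-\theta)$ is interior to the convex hull of the $v(\xi)$. Otherwise there is a vector $y\ne0$ with
$$M:=\max_\xi y\cdot v(\xi)\le-\theta\sum_py_p .$$
Here $M>0$, because $y\cdot v$ is nonzero and has mean zero. The trigonometric polynomial $P=1-y\cdot v/M$ is nonnegative, has constant term 1, and satisfies $P(0)\ge1+1/\theta>T$.

Write $P(\xi)=\sum_{|p|<R}b_pe^{-2\pi i\xi\cdot p}$. Let $V$ be the Voronoi cell of $\Lambda$, of area $\sqrt3/2$ and circumradius $1/\sqrt3$. The function
$$F=\sum_pb_p\,(1_V*1_V)(\cdot-p)$$
is continuous, is supported within radius $R+2/\sqrt3$, and has $\hat F=P\,(\widehat{1_V})^2\ge0$. Also $F(0)=|V|$ and $\int F=|V|^2P(0)$. Now (F4) gives $P(0)\le T$, a contradiction.

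Frequencies with rational coordinates in a dual basis of $\Lambda$ are dense. So the interior point is a finite convex combination $\sum_l\omega_lv(\xi_l)$ with all $\xi_l$ rational. The unit vectors
$$z_p=\big(\sqrt{\omega_l}\cos2\pi\xi_l\cdot p,\ \sqrt{\omega_l}\sin2\pi\xi_l\cdot p\big)_l$$
are periodic in $p\in\Lambda$, and $z_p\cdot z_{p'}=-\theta$ for $0<|p-p'|<R$.

Put $m=\theta/(\lambda+\theta)$, so that $m>1/R^2$. Take $w_p=(\sqrt m,\sqrt{1-m}\,z_p)$, padded with zeros. Every inhibited pair has correlation $\lambda m-(1-m)\theta=0$. Hence $2\mathcal E=-\rho-(\lambda-1)m\rho$, which is below (C.1) because $\rho=R^2\sigma$.

If the unit eigenvalues are lowered, (C.1) remains valid and the energy of this network changes continuously. Q.E.D.

## APPENDIX D: THE LATTICE SUM

**Lemma:** *For a profile (4.1), the functions $L$ and $q$ have the properties listed in Section 4.1. Let $\varrho>0$, and let $r$ be less than the lattice spacing at density $\varrho$. There is $\kappa=\kappa(h,\varrho,r)>0$ such that, in every periodic network with positive semidefinite matrices $B_i$,*
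$$\overline{\sum_i}\sum_{j\ne i}h(p_i-p_j)\langle B_i,B_j\rangle\ge L'(\varrho)\Big\|\overline{\sum_i}B_i\Big\|^2-(1-q(\varrho))\overline{\sum_i}\|B_i\|^2+\kappa\,\overline{\sum_i}\sum_{j\ne i,\ |p_i-p_j|\le r}\langle B_i,B_j\rangle. \tag{D.1}$$

**Proof:** Let $H\ni0$ be a hexagonal lattice of density one, and write $L_1,q_1$ for the functions of the profile $e^{-\pi|p|^2}$. The dual of $H$ is a rotation of $H$, so Poisson summation gives
$$1+L_1(\varrho)=\sum_{z\in H}e^{-\pi|z|^2/\varrho}=\varrho\sum_{z\in H}e^{-\pi\varrho|z|^2},\qquad q_1(\varrho)=\pi\varrho^2\sum_{z\in H}|z|^2e^{-\pi\varrho|z|^2}. \tag{D.2}$$
Thus $L_1'$ is continuous and bounded, vanishes at 0, and is positive elsewhere. Also $q_1>0$ and $q_1(\varrho)\to0$ as $\varrho\to\infty$.

Next let $h=e^{-\pi s|p|^2}$, and take $f$ from (F2) at density $\varrho$. Poisson summation on a hexagonal lattice of any density $\varrho'$ gives $L(\varrho')\ge\varrho'\hat f(0)-f(0)$, with equality at $\varrho'=\varrho$. So $L$ has a supporting line at every $\varrho$. It follows that $L$ is convex, $q\le1$, and
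$$\hat f(0)=L'(\varrho),\qquad f(0)=1-q(\varrho).$$
In particular $f(0)<h(0)$, so $\kappa_s=\min_{|p|\le r}(h-f)$ is positive by (F2). Write $h=f+(h-f)$, apply (2.3) to $f$, and use $\langle B_i,B_j\rangle\ge0$ for the remainder. This proves (D.1) with $\kappa=\kappa_s$.

For a mixture, $L(\varrho)=\int L_1(\varrho/s)\,d\nu$ and $q(\varrho)=\int q_1(\varrho/s)\,d\nu$, and the listed properties follow by dominated convergence. The sets $\{s:\kappa_s\ge1/N\}$, $N\in\mathbb N$, cover $(0,\infty)$. So one of them has a closure $A$ with $\nu(A)>0$. By continuity in $s$, the Gaussian inequality holds with $\kappa=1/N$ on $A$, and it holds with $\kappa=0$ everywhere. Integration gives (D.1) with $\kappa=\nu(A)/N$. Q.E.D.

## APPENDIX E: THE INSTABILITY OF A MOSAIC

**Proof of Theorem 4:** Let $\lambda_a>\lambda_b$ and $\Delta_{ab}\le-\varepsilon$. Abbreviate $L_a=L(\rho_a)$, $q_a=q(\rho_a)$ and $h_{ij}=h(p_i-p_j)$. By (4.8), $a$ is active for small $\beta$. Signs of weights do not affect the energy, so we take them all positive.

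Given finitely many nonzero numbers $z_i$, replace the weight of $i\in H_a$ by $\sqrt{1-\tau^2z_i^2}\,e_a+\tau z_ie_b$. Do the same on $H_b$ with $a$ and $b$ exchanged. Twice the total energy changes by
$$\tau^2\Big(\sum_iA_iz_i^2+\beta\lambda_a\lambda_b\sum_{i,j}h_{ij}z_iz_j\Big)+O(\tau^4), \tag{E.1}$$
where the double sum includes $i=j$. For $i\in H_b$,
$$A_i=\lambda_b-\lambda_a-\beta\lambda_b^2L_b+\beta\lambda_a^2\sum_{j\in H_a}h_{ij}-\beta\lambda_a\lambda_b,$$
and symmetrically for $i\in H_a$.

A periodized Gaussian has nonnegative Fourier coefficients, so it is largest at the lattice points. Hence $\sum_{j\in H_a}h_{ij}\le1+L_a$. For an active component, (4.2) reads $\lambda_a-\mu=\frac\beta2\lambda_a^2(2L_a+1-q_a)$. If $b$ is active, substitution gives
$$A_i\le\tfrac\beta2(\Delta_{ab}+2q_a\lambda_a^2)\ \text{ on }H_b,\qquad A_i\le\tfrac\beta2(\Delta_{ab}+2q_b\lambda_b^2)\le\beta\lambda_1^2\ \text{ on }H_a.$$
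If $b$ is inactive, it gives $A_i=\frac\beta2\Delta_{ab}$ on $H_a$.

Choose a neuron $i_0$ in $H_b$ if $b$ is active, and in $H_a$ otherwise. Put $z_{i_0}=1$, and put $z_j=-1/N$ on the $N$ nearest other neurons of $H_a$. Since $\sum z_i=0$ and $\sum|z_i|=2$, the double sum in (E.1) is at most $4\max(1-h_{ij})$, the maximum being over the chosen neurons. The coefficient of $\tau^2$ is therefore at most
$$\frac\beta2\Big(-\varepsilon+2\lambda_1^2q_a+\frac{2\lambda_1^2}N+8\lambda_1^2\max(1-h_{ij})\Big).$$
Fix $N>8\lambda_1^2/\varepsilon$. By (4.8) and the continuity of $h$, this coefficient is below $-\beta\varepsilon/4$ for all small $\beta$, uniformly in $\rho$, the mosaic and $i_0$. So any sufficiently small $\tau\ne0$ lowers the energy.

Now fix $\beta$, $\rho$ and a small $\tau$. The gain has a positive lower bound independent of $i_0$. Repeat the change near every point of a square grid of mesh $\ell$. For large $\ell$, the correction due to two changes at grid points $p,p'$ is at most a constant times $h((p-p')/2)$. Its sum over $p'\ne p$ tends to zero as $\ell\to\infty$. For large $\ell$ the energy per area is therefore strictly below $\mathcal E_*$, and Section 2.2 gives $\mathcal E_{\min}<\mathcal E_*$. The last assertion follows from Theorem 3(a). Q.E.D.

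## APPENDIX F: NETWORKS OF NEARLY MINIMAL ENERGY

We need the following standard consequence of (F3).

**Lemma:** *For every sufficiently small $\varepsilon>0$ there is $\delta>0$ with this property. A periodic set with mutual distances at least $1-\delta$ and density at least $2/\sqrt3-\delta$ matches a hexagonal lattice of spacing 1, in the sense of Section 2.2, around all but a fraction $\varepsilon$ of its points.*

**Proof:** Every Voronoi cell has area at least $\sqrt3/2-O(\delta)$, and the mean area is at most $\sqrt3/2+O(\delta)$. So only a fraction $O(\sqrt\delta)$ of the cells have area above $\sqrt3/2+\sqrt\delta$. Call a point good if no point within distance $1/\varepsilon+5$ has such a cell. By separation, the fraction of good points tends to one as $\delta\to0$.

Suppose that good points failed to match along a sequence $\delta\to0$. Move them to the origin and pass to a locally convergent subsequence. The nearby cells are convex, have bounded area and contain a fixed disc about their points. So they have bounded diameter and converge to cells of the limit set.

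By (F3), each limit point within distance $1/\varepsilon+4$ then has six neighbours at distance 1 forming a regular hexagon. Proceeding outwards from the origin, the limit contains a hexagonal lattice up to radius $1/\varepsilon+3$. Separation leaves no room for other points within radius $1/\varepsilon+2$. This contradicts the failure to match. Q.E.D.

**Proof of Theorems 1(c) and 3(c):** Take any sequence of periodic networks of density $\rho$ with $\mathcal E\to\mathcal E_{\min}$. It suffices to show that its members are eventually $\varepsilon$-crystalline.

For Theorem 1(c), all terms on the right of (3.4) tend to zero. By compactness of the sphere, all but a fraction $o(1)$ of the weights lie within $o(1)$ of the zero set of $\psi$. Let $X_a$ collect those near $\pm e_a$, for $a\le k$. Those near the set $t=\mu$ have $B_i=o(1)$. So $S\to\sigma D$ forces the density of each $X_a$ to tend to $\sigma$, and these classes contain all but a fraction $o(1)$ of the neurons.

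Two neurons of one class at distance less than $R$ eventually have $r_{ij}^2\ge\lambda_k^2/2$. Since $K\to0$, discarding all such neurons removes density $o(1)$. The Lemma, rescaled, now applies to each class.

For Theorem 3(c), the first sum in (4.7) shows that all but a fraction $o(1)$ of the weights lie within $o(1)$ of an eigenspace. For active $a$, let $X_a$ collect those near $\pm e_a$. The second sum shows that the density of $X_a$ tends to $\rho_a$, and these limits add up to $\rho$. It also gives $Q_a\to0$ for every fixed $r_a$ below the lattice spacing. Choose $r_a$ sufficiently close to the spacing, discard the neurons with a neighbour of their class within $r_a$, and apply the Lemma.

Finally, suppose that $\mathcal E=\mathcal E_*$ exactly. Then (4.7) shows that each weight is $\pm e_a$ with $a$ active, that $X_a$ has density $\rho_a$, and that its mutual distances are at least the lattice spacing. By (F3), all its cells are regular hexagons, so it is a hexagonal lattice. Q.E.D.
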